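# A Short Proof of Asymptotic Normality under Nearest-Neighbor Adaptive Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

In an *adaptive experiment*, the probability of treating a subject depends on earlier outcomes. Kato (2020) learns the variance-minimizing probability by nearest-neighbor regression. His main theorem states that the resulting *inverse probability weighted* (IPW) estimator is asymptotically normal with the minimal variance. The proof combines martingale limit theorems with a deviation bound imported from the bandit literature.

This paper gives a self-contained proof from two elementary lemmas. The first uses an exact second-moment identity to replace the adaptive experiment by an i.i.d. one. The second proves that the regression is consistent by summing a geometric series. The ordinary central limit theorem then gives the result, and the second lemma also gives Kato's regret bound. No assumption on the covariate density is needed.

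Kato's notation covers both the IPW estimator and its normalized version. We show that the stated variance is correct for the former but can fail for the latter, and we prove the correct limit for both.

# Chapter 1. Introduction

A randomized trial reveals only one of the two potential outcomes of each subject. The assignment probabilities therefore determine how accurately the *average treatment effect* can be estimated. The best probabilities depend on unknown conditional moments, and learning these during the trial makes the observations dependent.

## 1.1 Adaptive Experimental Design

Hahn et al. (2011) learn the assignment probability in a pilot stage. Kato (2020) updates it after every subject, and obtains asymptotic normality (his Theorem 5.2.1) and a regret bound (his Theorem 5.3.1). A proof has to handle dependence twice: in the final estimator, and in the regression that drives the allocation.

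**Inference from Dependent Samples:** Kato (2020) uses a martingale strong law and uniform integrability to verify a multivariate martingale central limit theorem. Kato et al. (2020) and Cook et al. (2023) treat augmented estimators, again by martingale central limit theorems, and take convergence of the assignment probability as a hypothesis.

We instead compare with a non-adaptive experiment. The closest precedent is Li and Owen (2023), who generate adaptive and non-adaptive assignments from uniform variables and prove asymptotic equivalence with an oracle estimator. Their result concerns a pooled estimator with finitely many batches, sample splitting, and an $N^{-1/4}$ convergence rate. For Kato's estimator, the comparison reduces to one identity and needs no rate.

**Nearest Neighbors under Bandit Feedback:** For the regression, Kato (2020) quotes a bound of Yang and Zhu (2002). That bound serves the stronger purpose of sup-norm consistency and carries a factor $t^{m+2}$ in dimension $m$. Reeve et al. (2018) rank all past covariates by distance, whichever arm was pulled, and control the resulting nested neighborhoods by concentration inequalities.

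We borrow this ranking, along with the use of exponential moments that is standard in this literature. Our simplification is to put the bias and the error tolerance inside each summand. Since each treatment has probability bounded below, the summands then have a fixed negative drift. One Chernoff bound controls the bias and the noise together, without conditioning on the random number of neighbors.

## 1.2 Our Contributions

- We prove Kato's limit theorem, including the consistency of the regression. The only limit theorems cited are the i.i.d. central limit theorem and Slutsky's theorem.
- We recover his regret bound with an explicit remainder.
- We remove the assumption on the covariate density, and we correct the limiting variance of the normalized estimator.

## 1.3 Organization of this Paper

Chapter 2 fixes the model. Chapter 3 compares an adaptive experiment with an i.i.d. one. Chapter 4 recalls the algorithm, and Chapter 5 analyzes it. The two theorems carry the same numbers as their counterparts in Kato (2020).

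# Chapter 2. Problem Formulation

Let $(X_t,Y_t(1),Y_t(0))$, $t\ge1$, be i.i.d. copies of $(X,Y(1),Y(0))$. The covariate $X$ takes values in $[0,1]^m$, and $\mathcal X$ denotes its support, which is compact. For $d\in\{0,1\}$, put
$$\mu_d=\mathbb E[Y(d)],\qquad \nu_d(x)=\mathbb E[Y(d)^2\mid X=x].$$
We keep two of Kato's assumptions throughout:

- $0<\underline Y\le |Y(d)|\le\overline Y$;
- $\nu_0$ and $\nu_1$ are continuous on $\mathcal X$.

Rescaling the outcomes does not change the algorithm's assignments. We therefore take $\overline Y=1$ and write $y=\underline Y$, so that $\nu_d\in[y^2,1]$.

## 2.1 Data Generating Process

Let $\xi_1,\xi_2,\dots$ be i.i.d. uniform on $[0,1]$ and independent of all covariates and potential outcomes. A policy specifies probabilities $\pi_{t,1}(x)$ and $\pi_{t,0}(x)=1-\pi_{t,1}(x)$, both at least $\varepsilon>0$, as functions of the history
$$\mathcal F_{t-1}=\sigma\big(X_s,D_s,Y_s(D_s):s<t\big).$$
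The first two subjects receive one treatment each, in a fixed order, and we set $\pi_{1,d}=\pi_{2,d}=1/2$. For $t\ge3$, the treatment is
$$D_t=I[\xi_t\le\pi_{t,1}(X_t)].$$
Write $\xi_{t,1}=\xi_t$ and $\xi_{t,0}=1-\xi_t$. For $t\ge3$, almost surely, $D_t=d$ if and only if $\xi_{t,d}\le\pi_{t,d}(X_t)$.

## 2.2 Parameter of Interest and IPW Estimators

The target is $\theta=\mu_1-\mu_0$. With weights $W_{t,d}=I[D_t=d]/\pi_{t,d}(X_t)$ and $T\ge2$, the IPW estimator and its normalized version are
$$\hat\theta_T=\frac1T\sum_{t=1}^T\big(W_{t,1}Y_t(1)-W_{t,0}Y_t(0)\big),$$
$$\hat\theta^{\rm N}_T=\frac{\sum_{t\le T}W_{t,1}Y_t(1)}{\sum_{t\le T}W_{t,1}}-\frac{\sum_{t\le T}W_{t,0}Y_t(0)}{\sum_{t\le T}W_{t,0}}.$$
These are (3.2) and (3.1) of Kato (2020), respectively.

# Chapter 3. Statistical Inference by Comparison with Independent Samples

## 3.1 Replacing the Adaptive Weights

Fix non-random functions $p_1(x)$ and $p_0(x)=1-p_1(x)$, both at least $\varepsilon$. Run a second experiment on the same subjects with the same uniform variables:
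$$D_t^*=I[\xi_t\le p_1(X_t)],\qquad W^*_{t,d}=\frac{I[D^*_t=d]}{p_d(X_t)}.$$
Its observations are i.i.d. We measure the distance between the two designs by
$$\Delta_{t,d}=\mathbb E\left|\frac1{\pi_{t,d}(X_t)}-\frac1{p_d(X_t)}\right|.$$

**Lemma 3.1.1.** If $\Delta_{t,d}\to0$, then for every bounded measurable $g$,
$$\frac1{\sqrt T}\sum_{t=1}^T(W_{t,d}-W^*_{t,d})\,g(Y_t(d))\to0\quad\text{in }L^2.$$

## 3.2 Proof of Lemma 3.1.1

*Proof.* For $U$ uniform on $[0,1]$ and $a,b\in(0,1]$, the variable $I[U\le a]/a-I[U\le b]/b$ has mean zero and second moment
$$\frac1a+\frac1b-\frac{2\min(a,b)}{ab}=\left|\frac1a-\frac1b\right|.$$
For $t\ge3$, apply this with $U=\xi_{t,d}$, conditionally on all covariates, all potential outcomes, and $\xi_1,\dots,\xi_{t-1}$. The summands with $t\ge3$ are then seen to be orthogonal, and their sum has second moment at most $\|g\|_\infty^2\sum_{t=3}^T\Delta_{t,d}=o(T)$. The first two summands are bounded. $\square$

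# Chapter 4. Algorithm for Adaptive Randomization

From now on, let
$$p_d(x)=\frac{\sqrt{\nu_d(x)}}{\sqrt{\nu_1(x)}+\sqrt{\nu_0(x)}}.$$
This is Kato's $p^{\rm OPT}$. By the Cauchy–Schwarz inequality, it minimizes $\nu_1/p_1+\nu_0/p_0$ at each $x$.

For $t\ge2$, let $N_{t,d}$ count the subjects $s\le t$ with $D_s=d$, and let $k$ be $\sqrt{N_{t,d}}$ rounded up or down. Define $\hat\nu_{t,d}(x)$ as the average of $Y_s(d)^2$ over the $k$ such subjects whose covariates are nearest to $x$. Ties are broken by order of arrival; they have probability zero if $X$ has a density.

**Algorithm 1** (Kato, 2020). Fix an integer $\rho\ge3$. Assign treatments as in Section 2.1, with $\pi_{t,d}=1/2$ for $t<\rho$ and
$$\pi_{t,d}(x)=\frac{\sqrt{\hat\nu_{t-1,d}(x)}}{\sqrt{\hat\nu_{t-1,1}(x)}+\sqrt{\hat\nu_{t-1,0}(x)}}\qquad\text{for }t\ge\rho.$$

In the original, smaller values of $\rho$ give the same algorithm as $\rho=3$. The original also truncates $\hat\nu_{t,d}$ to $[y^2,1]$, which has no effect on an average of numbers in that interval. Both $\pi_{t,d}$ and $p_d$ are at least $\varepsilon=y/(1+y)$.

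# Chapter 5. Theoretical Analysis

This chapter treats the regression, the limit distribution, and the regret, in that order. The proofs are collected in Section 5.4.

## 5.1 Convergence of the Nearest-Neighbor Estimator

Let $0<\delta\le1/2$. By uniform continuity, choose $r>0$ such that $|\nu_d(x')-\nu_d(x)|\le\delta$ for both $d$ and all $x,x'\in\mathcal X$ with $\|x'-x\|\le r$. Put
$$\beta=\inf_{x\in\mathcal X}\mathbb P(\|X-x\|\le r),\qquad q=1-\frac{\varepsilon\delta^2}{16}.$$
To see that $\beta>0$, cover $\mathcal X$ by finitely many balls of radius $r/2$ centered in $\mathcal X$. Each has positive probability, and every ball in the infimum contains one of them.

**Lemma 5.1.1.** Under any policy of Section 2.1, for all $x\in\mathcal X$, $d\in\{0,1\}$ and $t\ge2$,
$$\mathbb P\big(|\hat\nu_{t,d}(x)-\nu_d(x)|\ge2\delta\big)\le b_t(\delta):=2^{\sqrt t}\Big(1-\frac{\varepsilon\beta}2\Big)^{t-2}+\frac{2q^{\lfloor t^{1/4}\rfloor-2}}{1-q}.$$

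For each fixed $\delta$, the sequence $b_t(\delta)$ is summable.

**Corollary 5.1.1.** Under Algorithm 1, $\Delta_{t,d}\le(2\delta+b_{t-1}(\delta))/y^3$ for $t\ge\rho$. Consequently, $\Delta_{t,d}\to0$.

## 5.2 Analysis for Infinite Samples

**Theorem 5.2.1.** Under Algorithm 1,
$$\sqrt T(\hat\theta_T-\theta)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad 
\sigma^2=\mathbb E\left[\frac{Y(1)^2}{p_1(X)}\right]+\mathbb E\left[\frac{Y(0)^2}{p_0(X)}\right]-\theta^2.$$
For the normalized estimator,
$$\sqrt T(\hat\theta^{\rm N}_T-\theta)\xrightarrow{d}\mathcal N(0,\sigma_{\rm N}^2),\qquad 
\sigma_{\rm N}^2=\sum_{d=0}^1\mathbb E\left[\frac{(Y(d)-\mu_d)^2}{p_d(X)}\right].$$

**Remark 1.** Kato's statement names $\hat\theta_T$ but displays $\hat\theta_T^\Pi$. The latter symbol denotes $\hat\theta^{\rm N}_T$ in his Section 3.1 and $\hat\theta_T$ in his Section 5.3. Read as a statement about $\hat\theta_T$, it is exactly the first assertion above.

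Read as a statement about $\hat\theta^{\rm N}_T$, it is false. Take $X$ uniform and $Y(1)=Y(0)=1$. Then $\hat\theta^{\rm N}_T=\theta=0$ identically, whereas $\sigma^2=4$. The normalizing factors fluctuate at order $T^{-1/2}$ and so affect the limit. This difference between the two estimators is classical for independent samples; see, for example, Khan and Ugander (2021).

## 5.3 Analysis for Finite Samples

In the i.i.d. experiment with probabilities $p_d$, the IPW estimator has mean squared error $\sigma^2/T$. Kato's regret is the excess
$$\mathtt{regret}=\mathbb E[(\hat\theta_T-\theta)^2]-\frac{\sigma^2}{T}.$$

**Theorem 5.3.1.** Under Algorithm 1, for all $0<\delta\le1/2$ and $T\ge2$,
$$\mathtt{regret}\le\frac{4\delta}{y^3T}+\frac1{T^2}\left(8+\frac2{y^3}\Big(\rho+\sum_{t\ge2}b_t(\delta)\Big)\right).$$

**Remark 2.** Kato's version says that for each $\kappa>0$ there is an $M$ such that the regret is at most $c_1\kappa/T+(c_2M+C_\kappa)/T^2$. Here $c_1,c_2>0$ depend only on the outcome bounds, and $C_\kappa$ collects terms that do not depend on $T$. This follows from our bound by choosing $\delta$ small and then $M$ large. Since $\delta$ is arbitrary, the regret is also bounded by $o(1/T)$.

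## 5.4 Proofs

### 5.4.1 Proof of Lemma 5.1.1

*Proof.* Let $B$ be the closed ball of radius $r$ around $x$. List the subjects $s\le t$ with $X_s\in B$ by distance from $x$, *whichever treatment they received*, breaking ties by arrival. Let $L$ be the length of the list and, for $j\le L$, let $A_j$ be the set of its first $j$ members. These objects depend on the covariates only. For each choice of sign, define
$$V_s^\pm=\pm\big(Y_s(d)^2-\nu_d(x)\big)-2\delta,\qquad S_j^\pm=\sum_{s\in A_j}I[D_s=d]\,V_s^\pm.$$

*Each sum is unlikely to be nonnegative.* Let $\mathcal G_s$ be generated by $\mathcal F_s$ and the entire covariate sequence. Given $\mathcal G_{s-1}$, the variables $D_s$ and $V_s^\pm$ are independent. Moreover, $|V_s^\pm|\le2$, and $\mathbb E[V_s^\pm\mid\mathcal G_{s-1}]\le-\delta$ when $X_s\in B$.

Take $\lambda=\delta/8$ and use $e^u\le1+u+u^2$ for $|u|\le1$. When $X_s\in B$,
$$\mathbb E\big[e^{\lambda I[D_s=d]V_s^\pm}\,\big|\,\mathcal G_{s-1}\big]\le1-\mathbb P(D_s=d\mid\mathcal G_{s-1})\,(\lambda\delta-4\lambda^2).$$
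Since $\lambda\delta-4\lambda^2=\delta^2/16$, the right side is at most $q$ for $s\ge3$ and at most $1$ for $s\le2$. The set $A_j$ is $\mathcal G_0$-measurable. Conditioning successively on $\mathcal G_{t-1},\dots,\mathcal G_0$ therefore gives $\mathbb E[e^{\lambda S_j^\pm}\mid\mathcal G_0]\le q^{j-2}$ on $\{j\le L\}$. By Markov's inequality,
$$\mathbb P(j\le L,\ S_j^\pm\ge0)\le q^{j-2}.\tag{5.1}$$

*The ball contains enough observations.* Let $C$ count the subjects $3\le s\le t$ with $X_s\in B$ and $\xi_{s,d}<\varepsilon$. All of them receive treatment $d$, whatever the history. The count is binomial with $t-2$ trials and success probability at least $\varepsilon\beta$, so
$$\mathbb P(C<\sqrt t)\le2^{\sqrt t}\,\mathbb E[2^{-C}]\le2^{\sqrt t}(1-\varepsilon\beta/2)^{t-2}.\tag{5.2}$$

*A large error makes one of the sums nonnegative.* Suppose $C\ge\sqrt t$. Then $\sqrt t\le N_{t,d}\le t$, and hence $\lfloor t^{1/4}\rfloor\le k\le\lceil\sqrt t\rceil\le C$. Thus the $k$ neighbors used by $\hat\nu_{t,d}(x)$ lie in $B$. They are exactly the members of $A_j$ with treatment $d$, where $j\ge k$ is the position of the last of them in the list. For this $j$,
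$$S_j^\pm=k\big(\pm(\hat\nu_{t,d}(x)-\nu_d(x))-2\delta\big).$$
An error of at least $2\delta$ therefore forces $S_j^+\ge0$ or $S_j^-\ge0$ for some $j$ with $\lfloor t^{1/4}\rfloor\le j\le L$. Sum (5.1) over both signs and all $j\ge\lfloor t^{1/4}\rfloor$, and add (5.2). $\square$

### 5.4.2 Proof of Corollary 5.1.1

*Proof.* Let $f(u,v)=1+\sqrt{v/u}$. Then $1/p_d=f(\nu_d,\nu_{1-d})$ and $1/\pi_{t,d}=f(\hat\nu_{t-1,d},\hat\nu_{t-1,1-d})$. On $[y^2,1]^2$, both partial derivatives of $f$ are bounded in absolute value by $1/(2y^3)$.

Each absolute regression error is at most $1$, and $X_t$ is independent of $\mathcal F_{t-1}$. By Lemma 5.1.1, each of the two absolute errors at $X_t$ has expectation at most $2\delta+b_{t-1}(\delta)$. This proves the bound. For the limit, let $t\to\infty$ and then $\delta\to0$. $\square$

### 5.4.3 Proof of Theorem 5.2.1

*Proof.* By Corollary 5.1.1 and Lemma 3.1.1 with $g(u)=u$ on $[-1,1]$,
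$$\sqrt T(\hat\theta_T-\theta)=\frac1{\sqrt T}\sum_{t=1}^T\big(W^*_{t,1}Y_t(1)-W^*_{t,0}Y_t(0)-\theta\big)+o_p(1).$$
The summands are i.i.d. with mean zero. Their variance is $\sigma^2$, because $W^*_{t,1}W^*_{t,0}=0$ and $\mathbb E[(W^*_{t,d})^2\mid X_t,Y_t(d)]=1/p_d(X_t)$. Propositions A.1 and A.2 give the first assertion.

For the second, Lemma 3.1.1 with $g=1$ gives $T^{-1}\sum_tW_{t,d}\xrightarrow{p}1$, since the $W^*_{t,d}$ are bounded and i.i.d. with mean $1$. With $g(u)=u-\mu_d$, the lemma then gives
$$\sqrt T\left(\frac{\sum_tW_{t,d}Y_t(d)}{\sum_tW_{t,d}}-\mu_d\right)
=\frac{T^{-1/2}\sum_tW^*_{t,d}(Y_t(d)-\mu_d)+o_p(1)}{1+o_p(1)}.$$
The numerator is $O_p(1)$, so dropping the denominator changes the expression by $o_p(1)$. Subtract the case $d=0$ from the case $d=1$. The resulting summands are i.i.d. with mean zero and variance $\sigma_{\rm N}^2$, and the same two propositions apply. $\square$

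### 5.4.4 Proof of Theorem 5.3.1

*Proof.* Put $h_t=W_{t,1}Y_t(1)-W_{t,0}Y_t(0)-\theta$. For $t\ge3$, we have $\mathbb E[h_t\mid\mathcal F_{t-1}]=0$ and
$$\mathbb E[h_t^2]=\sum_{d=0}^1\mathbb E\left[\frac{\nu_d(X_t)}{\pi_{t,d}(X_t)}\right]-\theta^2\le\sigma^2+\Delta_{t,1}+\Delta_{t,0}.$$
The sum $h_1+h_2$ is twice the difference of two independent centered outcomes, so its second moment is at most $8$. By orthogonality,
$$T^2\cdot\mathtt{regret}\le8+\sum_{t=3}^T(\Delta_{t,1}+\Delta_{t,0}).$$
For $t\ge\rho$, apply Corollary 5.1.1. For $t<\rho$, use $\Delta_{t,d}\le1/y\le1/y^3$, which holds because both inverse probabilities lie in $[1,1+1/y]$. $\square$

# Chapter 6. Conclusion

Two features of Kato's design account for its guarantees. The lower bound on the assignment probabilities gives the neighborhood sums a negative drift, so the regression is consistent however the policy reacts to the data. The weights have conditional mean one, so their differences from the oracle weights are orthogonal, and consistency at any rate reduces the estimator to an i.i.d. average.

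# Appendix

## A. Mathematical Tools

Both results can be found in van der Vaart (1998, Chapter 2).

**Proposition A.1** (Central limit theorem). If $Z_1,Z_2,\dots$ are i.i.d. with mean zero and variance $v<\infty$, then $T^{-1/2}\sum_{t\le T}Z_t\xrightarrow{d}\mathcal N(0,v)$.

**Proposition A.2** (Slutsky). If $Z_T\xrightarrow{d}Z$, $a_T\xrightarrow{p}1$ and $R_T\xrightarrow{p}0$, then $a_TZ_T+R_T\xrightarrow{d}Z$.
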